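\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\calD}{\mathcal{D}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\RSN}{R_{\mathrm{SN}}}
\newcommand{\RCA}{R_{\mathrm{CA}}}
\newcommand{\RCE}{R_{\mathrm{CE}}}
\newcommand{\Pe}{P_{\mathrm{e}}}
\newcommand{\bOL}{\beta_{\mathrm{OL}}}

\begin{document}

\title{A Short Proof of the Open-Loop Error Exponent for Detection of Phase-Shift Keying Coherent States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lo and Bloch determined the best open-loop error exponent of a displacement and photon-counting receiver for equiprobable Phase-Shift Keying (PSK) coherent states, at a fixed finite signal-to-noise ratio and under peak and average energy constraints on the displacement. This paper gives a short, self-contained proof of their theorem. The converse comes from one application of H\"older's inequality and the same closed-form Chernoff sum that gives achievability. It needs no tilted distribution, relative entropy, or concentration of log-likelihood ratios. The argument covers randomized open-loop policies, halves the prefactor in the original error bound, and gives a lower bound that is uniform in the number of time slices and in the control grid.
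\end{abstract}

\section{Introduction}
\label{sec:intro}

Distinct coherent states of light are never orthogonal, so no receiver can tell them apart without error. For two states and ideal devices, Dolinar's receiver~\cite{dolinar} reaches the Helstrom limit~\cite{helstrom} by counting photons after a controlled displacement. Lo and Bloch~\cite{lobloch} studied receivers of this kind for PSK constellations when the detector has dark counts and the displacement is limited in amplitude and energy. Their main result~\cite[Theorem IV.1]{lobloch} expresses the best open-loop error exponent as an optimized average of Chernoff divergences and bounds the error probability accordingly.

The proof in~\cite{lobloch} adapts the controlled sensing analysis of Nitinawarat, Atia, and Veeravalli~\cite{nav}, and most of its length goes into the converse. In the tradition of Chernoff~\cite{chernoff} and of Shannon, Gallager, and Berlekamp~\cite{sgb}, it constructs a tilted distribution, equates two relative entropies, bounds the variance of a log-likelihood ratio, applies Chebyshev's inequality, and changes measure in each of two cases. For two Poisson vectors of fixed dimension, the same exponent appears in the work of Abbe and Sandon~\cite{abbesandon}, who obtain it from Stirling estimates near a dominant lattice point; see also~\cite[Section 6.2]{leskela}.

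We start instead from Le Cam's inequality, which bounds the Bayesian error from below by a multiple of the squared Bhattacharyya coefficient~\cite{kailath},~\cite[Lemma 2.3]{tsybakov}. Its proof is one use of the Cauchy--Schwarz inequality, but it can lose a factor of two in the exponent. Using H\"older's inequality instead removes the loss. H\"older's inequality is an established tool for converses, for instance in~\cite{routtenberg} and in the R\'enyi divergence bounds of~\cite{atarmerhav,bruno}. Our Lemma~\ref{lem:holder} belongs to this family: it can be read as the comparison bound of~\cite{atarmerhav} with the auxiliary measure eliminated.

This paper contributes 1) a proof of the full theorem of~\cite{lobloch} in which the only computation with Poisson distributions is one exponential series, shared by both directions; 2) explicit arguments for two steps that~\cite{lobloch} treats briefly, namely discretizing a control distribution within the energy budget and handling policies that meet the budget only in expectation; 3) two refinements that need no further work, a halved prefactor and a non-asymptotic lower bound for mean photon number at least one. Achievability rests on the usual union and Chernoff bounds, as in~\cite{lobloch,nav}. The separate proposition of~\cite{lobloch} on time-sharing for binary PSK is neither used nor discussed.

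Sections~\ref{sec:notations} and~\ref{sec:problem} fix the notation and recall the model. Section~\ref{sec:results} states the theorem and the inequality behind its converse, which are proved in Appendices~\ref{app:thm} and~\ref{app:lem}.

\section{Notations}
\label{sec:notations}

Logarithms are natural. We write $\bbN$ and $\bbN_0$ for the positive and the nonnegative integers, and $\calD(R)$ for the closed complex disk of radius $R$ centered at $0$. The type (empirical distribution) of a sequence $v^N=(v_1,\ldots,v_N)$ is $Q_{v^N}$. The Poisson probability mass function (PMF) with mean $a$ is $\mathrm{Poi}(a)$. For positive PMFs $p,p'$ on a countable set, the Chernoff $s$-divergence is
\[
\bbC_s(p\|p')\eqdef-\log\sum_y p(y)^s\,p'(y)^{1-s}.
\]
We allow any real $s$ for which the sum converges. Finally, $K,N\to\infty$ means $\min(K,N)\to\infty$.

\section{Problem setting}
\label{sec:problem}

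The model is that of~\cite{lobloch}, with displacements measured in units of the signal amplitude $\alpha>0$. Fix a finite set $\calM=\{0,\ldots,|\calM|-1\}$ with $|\calM|\geq2$, phases $(\phi_m)_{m\in\calM}$, and three ratios $\RSN,\RCA,\RCE\in(0,\infty)$. One of the states $|\alpha e^{i\phi_m}\rangle$ is sent, each with probability $1/|\calM|$, and the dark count rate is $\alpha^2/\RSN$.

The receiver cuts the pulse into $N$ slices and displaces the $n$th slice by $\alpha v_n$, where $v_n$ belongs to the grid
\[
\calV_K\eqdef\left\{\RCA\tfrac{j}{K}\,e^{2\pi ik/K}: j=0,\ldots,K,\ k=0,\ldots,K-1\right\}\subset\calD(\RCA).
\]
Given $v^N$ and hypothesis $m$, the vector $y\in\bbN_0^N$ of photon counts has the product PMF
\[
p_m=\bigotimes_{n=1}^N\mathrm{Poi}\left(\frac{\alpha^2}{N}\Lambda_m(v_n)\right),
\qquad
\Lambda_m(v)\eqdef|v+e^{i\phi_m}|^2+\frac1{\RSN}.
\]
A decision rule $\delta:\bbN_0^N\times\calV_K^N\to\calM$ then errs with probability
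\begin{equation}
\label{eq:pe}
\Pe(v^N,\delta)=\frac1{|\calM|}\sum_{y}\ \sum_{m\neq\delta(y,v^N)}p_m(y).
\end{equation}

An open-loop policy draws $V^N$ from a PMF $q$ on $\calV_K^N$ without access to the counts. It is \emph{admissible} if
\[
\bbE_q\left[\frac1N\sum_{n=1}^N|V_n|^2\right]\leq\RCE .
\]
Let $\Pe^\star(\alpha,K,N)$ be the infimum of $\bbE_q[\Pe(V^N,\delta)]$ over admissible $q$ and all $\delta$. The constrained open-loop exponent is
\[
\bOL\eqdef-\liminf_{K,N\to\infty}\ \liminf_{\alpha\to\infty}\ \frac1{\alpha^2}\log\Pe^\star(\alpha,K,N).
\]

\section{Main results}
\label{sec:results}

Let $P_m^v\eqdef\mathrm{Poi}(\Lambda_m(v))$. For a Borel probability measure $Q$ on $\calD(\RCA)$, define
\[
G(Q)\eqdef\min_{\ell<m}\ \max_{s\in[0,1]}\ \bbE_{V\sim Q}\left[\bbC_s(P_\ell^V\|P_m^V)\right].
\]
Let $\calQ$ consist of those $Q$ with $\bbE_{V\sim Q}[|V|^2]\leq\RCE$, and set $\beta^\star\eqdef\sup_{Q\in\calQ}G(Q)$.

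\begin{theorem}
\label{thm:main}
In the setting of Section~\ref{sec:problem}, $\bOL=\beta^\star$. For every $\alpha>0$,
\begin{equation}
\label{eq:upper}
\limsup_{K,N\to\infty}\Pe^\star(\alpha,K,N)\leq\frac{|\calM|-1}{2}\,e^{-\alpha^2\beta^\star}.
\end{equation}
There is also a finite constant $C$, depending only on the phases and on $\RSN,\RCA,\RCE$, such that for all $\alpha\geq1$ and $K,N\in\bbN$,
\begin{equation}
\label{eq:lower}
\Pe^\star(\alpha,K,N)\geq\frac1{|\calM|}\,e^{-\alpha^2\beta^\star-C\alpha}.
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:thm}.
\end{proof}

Theorem IV.1 of~\cite{lobloch} consists of the identity $\bOL=\beta^\star$ and the weaker form of~\eqref{eq:upper} with $\liminf$ and the prefactor $|\calM|-1$. Together, \eqref{eq:upper} and~\eqref{eq:lower} also show that the exponent is unchanged if $K,N\to\infty$ is taken before $\alpha\to\infty$.

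The converse rests on the following inequality. The choice $s=1/2$, $h=1$ gives Le Cam's inequality.

\begin{lemma}
\label{lem:holder}
For positive PMFs $p,p'$ on a countable set, let
\[
Z\eqdef\sum_y\min\{p(y),p'(y)\},\qquad\Phi(s)\eqdef\sum_y p(y)^s\,p'(y)^{1-s}.
\]
For $s\in(0,1)$ and $h>0$, put $s_+\eqdef s+hs$ and $s_-\eqdef s-h(1-s)$. Then
\[
\Phi(s)^{1+h}\leq Z^h\,\bigl(\Phi(s_+)+\Phi(s_-)\bigr).
\]
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:lem}.
\end{proof}

The Chernoff bound says that $Z\leq\Phi(s)$. The lemma gives a bound in the opposite direction whenever $\Phi$ varies little near $s$, which is the case at the minimizer of $\Phi$.

\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:thm}

We record one formula and then prove achievability and the converse. For $a,b>0$ and every real $s$, the exponential series gives
\[
\sum_{y=0}^\infty\left(\frac{e^{-a}a^y}{y!}\right)^{s}\left(\frac{e^{-b}b^y}{y!}\right)^{1-s}
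=\exp\left(-sa-(1-s)b+a^sb^{1-s}\right).
\]
Hence
\[
c_{\ell m}(s,v)\eqdef\bbC_s(P_\ell^v\|P_m^v)=s\Lambda_\ell(v)+(1-s)\Lambda_m(v)-\Lambda_\ell(v)^s\Lambda_m(v)^{1-s}.
\]
The rates are at least $1/\RSN>0$, so $c_{\ell m}$ is smooth in $(s,v)$, and in particular $\beta^\star<\infty$. Also $c_{\ell m}(s,0)=0$, because $\Lambda_m(0)$ does not depend on $m$. Since the divergence scales linearly with the two rates, multiplying over the slices gives, for every $v^N$ and every real $s$,
\begin{equation}
\label{eq:phi}
\Phi_{\ell m}(s)\eqdef\sum_y p_\ell(y)^s p_m(y)^{1-s}=e^{-\alpha^2F_{\ell m}(s)},
\qquad
F_{\ell m}(s)\eqdef\frac1N\sum_{n=1}^N c_{\ell m}(s,v_n).
\end{equation}
In this notation, $G(Q_{v^N})=\min_{\ell<m}\max_{s\in[0,1]}F_{\ell m}(s)$. We also write $Z_{\ell m}\eqdef\sum_y\min\{p_\ell(y),p_m(y)\}$.

\subsection{Achievability}

Fix $v^N$ and use a maximum likelihood rule $\delta_{\mathrm{ML}}$, with ties broken arbitrarily. If it outputs $k$ at $y$, each term $p_m(y)$ of the inner sum in~\eqref{eq:pe} equals $\min\{p_k(y),p_m(y)\}$, and different terms correspond to different pairs $\{k,m\}$. Moreover $Z_{\ell m}\leq\Phi_{\ell m}(s)$ for $s\in[0,1]$, since $\min\{a,b\}\leq a^sb^{1-s}$. Thus~\eqref{eq:phi} gives
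\begin{equation}
\label{eq:ml}
\Pe(v^N,\delta_{\mathrm{ML}})\leq\frac1{|\calM|}\sum_{\ell<m}Z_{\ell m}\leq\frac{|\calM|-1}{2}\,e^{-\alpha^2G(Q_{v^N})}.
\end{equation}

Now fix $Q\in\calQ$ and let $V\sim Q$. We build a control sequence from $Q$ by always rounding down, so that the energy cannot increase. Let $\rho_K:\calD(\RCA)\to\calV_K$ round the modulus and the argument (taken in $[0,2\pi)$) down to grid values. Then
\[
|\rho_K(v)|\leq|v|,\qquad|\rho_K(v)-v|\leq(1+2\pi)\RCA/K.
\]
Put $J\eqdef\lfloor N^{1/3}\rfloor$ and $W\eqdef\rho_J(V)$. For each of the $J^2$ nonzero points $w\in\calV_J$, assign the control $\rho_K(w)$ to $\lfloor N\,\bbP\{W=w\}\rfloor$ slices, and assign $0$ to all remaining slices. The resulting $v^N\in\calV_K^N$ does not depend on $\alpha$. It is an admissible deterministic policy, because $\frac1N\sum_n|v_n|^2\leq\bbE[|W|^2]\leq\RCE$.

For any continuous $f$ on $\calD(\RCA)$ with $f(0)=0$, the construction gives
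\[
\left|\frac1N\sum_{n=1}^N f(v_n)-\bbE\bigl[f(\rho_K(\rho_J(V)))\bigr]\right|\leq\frac{J^2}{N}\max|f|.
\]
As $K,N\to\infty$, the right side vanishes and $\rho_K\circ\rho_J$ tends uniformly to the identity. Therefore $\frac1N\sum_nf(v_n)\to\bbE[f(V)]$. For each pair $\ell<m$, apply this to $f=c_{\ell m}(s,\cdot)$, where $s\in[0,1]$ maximizes $\bbE[c_{\ell m}(s,V)]$. We obtain
\[
\liminf_{K,N\to\infty}G(Q_{v^N})\geq G(Q).
\]
By~\eqref{eq:ml}, it follows that $\bOL\geq G(Q)$ and that $\limsup_{K,N\to\infty}\Pe^\star(\alpha,K,N)\leq\frac{|\calM|-1}{2}e^{-\alpha^2G(Q)}$ for each $\alpha>0$. Optimizing over $Q\in\calQ$ proves $\bOL\geq\beta^\star$ and~\eqref{eq:upper}.

\subsection{Converse}

Let $\alpha\geq1$ and $h\eqdef1/\alpha$. Let $B$ be the maximum of $|\partial_s^2c_{\ell m}(s,v)|$ over all pairs $\ell<m$ and all $(s,v)$ in the compact set $[-1,2]\times\calD(\RCA)$.

Fix any $v^N\in\calV_K^N$ and any rule $\delta$. Choose a pair $\ell<m$ attaining the minimum in $G(Q_{v^N})$, and drop the subscripts from $F$, $\Phi$, and $Z$. The function $F$ vanishes at $0$ and $1$, and it is nonnegative between them by the weighted arithmetic--geometric mean inequality. Its maximum over $[0,1]$ is therefore attained at some $s\in(0,1)$, where $F(s)=G(Q_{v^N})$ and $F'(s)=0$.

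The points $s_\pm$ of Lemma~\ref{lem:holder} lie within $h\leq1$ of $s$, so Taylor's theorem gives $F(s_\pm)\geq F(s)-Bh^2/2$. By~\eqref{eq:phi}, this means $\Phi(s_\pm)\leq e^{B/2}\Phi(s)$. The lemma now yields $\Phi(s)^h\leq2e^{B/2}Z^h$, that is, $Z\geq(2e^{B/2})^{-\alpha}\Phi(s)$. For every $y$, the inner sum in~\eqref{eq:pe} contains at least one of $p_\ell(y)$ and $p_m(y)$. Hence
\begin{equation}
\label{eq:fixed}
\Pe(v^N,\delta)\geq\frac{Z}{|\calM|}\geq\frac{(2e^{B/2})^{-\alpha}}{|\calM|}\,e^{-\alpha^2G(Q_{v^N})}.
\end{equation}

It remains to average over an admissible policy $q$, whose individual realizations may exceed the energy budget. By Markov's inequality, the event
\[
\frac1N\sum_{n=1}^N|V_n|^2\leq(1+h)\RCE
\]
has probability at least $h/(1+h)=1/(1+\alpha)\geq e^{-\alpha}$. For $v^N$ in this event, mix $Q_{v^N}$ and the point mass at $0$ with weights $1/(1+h)$ and $h/(1+h)$. The mixture $Q'$ belongs to $\calQ$. Since $c_{\ell m}(\cdot,0)=0$ for every pair,
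\[
G(Q_{v^N})=(1+h)\,G(Q')\leq(1+h)\beta^\star.
\]
Keeping only this event in the average of~\eqref{eq:fixed}, we find
\[
\bbE_q[\Pe(V^N,\delta)]\geq\frac{e^{-\alpha}\,(2e^{B/2})^{-\alpha}}{|\calM|}\,e^{-\alpha^2\beta^\star-\alpha\beta^\star}.
\]
This is~\eqref{eq:lower} with $C=1+\log2+B/2+\beta^\star$. Taking logarithms, dividing by $\alpha^2$, and letting $\alpha\to\infty$ gives $\bOL\leq\beta^\star$, which completes the proof. \hfill$\square$

\section{Proof of Lemma~\ref{lem:holder}}
\label{app:lem}

Write $g_t\eqdef p^t(p')^{1-t}$. Comparing the powers of $p$ and $p'$ shows that, at every point,
\[
g_s^{1+h}=(p')^h\,g_{s_+}=p^h\,g_{s_-}.
\]
Consequently $g_s^{1+h}\leq\min\{p,p'\}^h\,(g_{s_+}+g_{s_-})$. Take $(1+h)$th roots, sum, and apply H\"older's inequality with exponents $(1+h)/h$ and $1+h$:
\[
\Phi(s)\leq\sum_y\min\{p,p'\}^{\frac{h}{1+h}}\,(g_{s_+}+g_{s_-})^{\frac1{1+h}}
\leq Z^{\frac{h}{1+h}}\,\bigl(\Phi(s_+)+\Phi(s_-)\bigr)^{\frac1{1+h}}.
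\]
Raising both sides to the power $1+h$ proves the lemma. \hfill$\square$

\end{document}
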